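\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\He}{H_{\mathrm{eff}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Critical Dimension of Projection Heads:\\ Curvature, Training, and Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a smooth projection head creates negative curvature at a collapsed representation. Chaudhry (2026) argued that this happens generically once the representation dimension $d$ exceeds the rank $r$ of the loss Hessian. We replace that statement by a sharp threshold. For any head with a Gaussian-initialized first layer, the effective Hessian acquires a negative eigenvalue as $d$ crosses an explicit critical dimension $D$, within a window of width $O(\sqrt D)$. The constants are absolute, the depth, width and loss are arbitrary, and the head may have been trained at the collapsed state for any number of steps. We then evaluate the threshold for multilayer perceptrons with $k$ outputs. For normalized losses, instability fails with exponentially small probability. For general losses, $d>r$ is not enough: the sharp condition for wide heads is $d>r+\nu k/4$, with an explicit constant $\nu$ that equals $1$ for two layers. The theory also covers $r\ge d$, where instability sets in at a critical size of the residual.
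\end{abstract}

\section{Introduction}

Self-supervised learning (SSL) trains a backbone so that different views of one input have similar embeddings. Methods without negative samples, such as BYOL \citep{grill} and SimSiam \citep{chen}, admit a useless solution in which every input has the same representation. They usually avoid it in practice, and the small networks placed between the backbone and the loss appear to matter for this.

\citet[Theorem 4.1]{chaudhry} proposed a geometric explanation. The Hessian of the loss with respect to the representation is the sum of a pullback metric of rank at most $r$ and an interaction term, which couples the residual gradient to the curvature of the head. If $r<d$, the first term has a kernel. If the head's second derivatives have a law of full support, the second term can be negative on this kernel. The theorem concludes that smooth heads generically make collapse unstable as $d$ grows, while linear heads do not.

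Several questions remain. Full support gives positive probability, but it does not say how large that probability is. The residual depends on the same weights that are treated as random, and those weights change during training. The kernel argument is also unavailable when $r\ge d$, although heads often have more outputs than inputs. So when exactly does a head destabilize collapse?

We answer this with one number, the critical dimension $D$, computed from the Hessian with respect to the head's first preactivations. Collapse is unstable above $D$ and not below it, up to a window of width $O(\sqrt D)$ and the few directions that training has explored (Theorem~\ref{thm:main}). We need no full-support assumption, no rank condition, and no independence between the residual and the later layers. We assume instead that the first layer starts Gaussian. For multilayer perceptrons (MLPs) and normalized losses, we prove Chaudhry's conclusion with an exponential rate (Theorem~\ref{thm:finite} and Corollary~\ref{cor:thresholds}). For general losses we compute $D$ at every depth (Theorem~\ref{thm:wide}), and the answer corrects the condition $r<d$. In particular, a Swish head with squared error can have no negative curvature at all for $d$ up to nearly $5r/4$ (Corollary~\ref{cor:mse}).

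\subsection{Related Work}

The closest work is \citet{chaudhry}, whose Hessian decomposition and notion of instability we use. Other analyses concern the training dynamics. \citet{tian} study linear networks, and \citet{costa} obtain a mode-by-mode criterion for escape from collapse in linear predictive architectures. \citet{arbel} classify the stable equilibria of a self-distillation model and find total collapse among them. These criteria do not involve the second derivatives of a nonlinear head.

\citet{fort} observed that the ratio of a Hessian's trace to its Frobenius norm governs positive curvature on random subspaces. Corollary~\ref{cor:curvature} gives a rigorous criterion of this kind. A scalar shift of the Hessian plays a similar part for Gaussian landscapes \citep{fyodorov}, and \citet{pennington} model neural network Hessians as a Wishart matrix plus a Wigner matrix.

Our problem reduces to the smallest eigenvalue of $Z^\top KZ$, with $Z$ Gaussian and $K$ indefinite. The formula for $D$ is a rearrangement of the classical formula for the limiting spectral edge \citep{silverstein}. Nonasymptotic two-sided edge bounds for very general Gaussian models are due to \citet{bandeira}, with errors involving matrix variance parameters and the logarithm of the ambient dimension. Our bound is uniform in $K$ and its size. Its stable half is a standard use of the inequality of \citet{gordon}. Converses to that inequality are well known for convex cones \citep{amelunxen}, but our sets are not convex. We prove the converse by a potential argument along Gaussian elimination, in the spirit of the barrier methods of \citet{batson} and \citet{srivastava}.

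To handle training we use the Gaussian conditioning technique of \citet{bolthausen} and \citet{bayati}. Our large-width recursion is of the type developed by \citet{poole}.

\section{Problem Setup and Notation}

At a collapsed state the backbone maps every input to the same $z\in\R^d$. The head is
\[
h(z)=g(u),\qquad u=Wz+u_0\in\R^m,
\]
where $g:\R^m\to\R^k$ contains all later layers, including any predictor. Let $\mathcal L$ be the loss as a function of the head output, with the target held fixed. Write $\rho=\nabla\mathcal L(h(z))$ for the residual, $\Lambda=\nabla^2\mathcal L(h(z))$, and $r=\operatorname{rank}\Lambda$. The effective Hessian is $\He=\nabla_z^2\,\mathcal L(h(z))$. Following \citet{chaudhry}, we call the state \emph{unstable} if $\He$ has a negative eigenvalue.

For a symmetric matrix $K$, we write $K_E$ for the restriction of its quadratic form to a subspace $E$, and $K_-$ for its negative part. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean, operator and Frobenius norms. Positive constants $c,C$ may change from line to line.

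\subsection{Motivating Intuition: A Two-Layer Head}

If $g(u)=A\sigma(u)$ and $W$ has standard Gaussian rows $w_j$, the interaction term is
\[
\sum_j\kappa_jw_jw_j^\top,\qquad \kappa_j=\sigma''(u_j)(A^\top\rho)_j .
\]
Heuristically, on the $(d-r)$-dimensional kernel of the pullback metric, this is $(\sum_j\kappa_j)I$ plus a Wigner matrix of norm $2|\kappa|\sqrt{d-r}$. A negative eigenvalue appears only if the fluctuation exceeds the shift. The shift can be of order $|\kappa|\sqrt k$, because $\rho$ depends on $A$. It therefore matters whenever $k$ and $d$ are comparable.

\subsection{The Preactivation Hessian and the Critical Dimension}

By the chain rule,
\begin{equation}\label{eq:K}
\He=W^\top KW,\qquad
K=\underbrace{J_g^\top\Lambda J_g}_{G}+\underbrace{\sum_{i=1}^k\rho_i\nabla^2g_i}_{N},
\end{equation}
where $J_g$ is the Jacobian of $g$ at $u$.

\begin{definition}[Critical Dimension]
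Let $\varphi(x)=x/(1+x)$ and $\lambda\le0$. If the symmetric matrix $K$ has a negative eigenvalue, set
\[
D_\lambda(K)=\max\big\{\tr\varphi(tK)-t\lambda\ :\ t\ge0,\ I+tK\succ0\big\}.
\]
Otherwise set $D_\lambda(K)=\infty$. The critical dimension is $D(K)=D_0(K)$.
\end{definition}

The objective is concave, vanishes at $t=0$, and tends to $-\infty$ at the other end of its interval, so the maximum exists. For example, if $K$ has $p$ eigenvalues equal to $1$ and $q\ge1$ equal to $-1$, then $D(K)=(\sqrt p-\sqrt q)_+^2/2$.

\textbf{Theoretical assumptions (informal).} The head and loss are twice differentiable. The first layer starts as a multiple of a standard Gaussian matrix $W_0$, and training consults $W_0$ through at most $s$ matrix--vector products. Training the whole head by stochastic gradient descent (SGD) at a fixed collapsed state has $s\le1$, however long it lasts. If the backbone also takes $T$ steps while remaining collapsed, then $s\le2T+1$.

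The training history $\F$ determines two subspaces. The first, $V\subseteq\R^d$, consists of the unexplored directions. It has dimension at least $d-s$, and on it $W=\alpha W_0$ for a scalar $\alpha\ne0$. The second, $E\subseteq\R^m$, is orthogonal to the signals backpropagated through $W$, and equals $\R^m$ if the backbone is frozen. Appendix~\ref{app:assumptions} gives the formal statements.

\section{Stability via Dimension: A Sharp Threshold}

\subsection{Trained Heads of Any Depth and Width}

\begin{theorem}[Sharp Instability Threshold]\label{thm:main}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:train}, let $\lambda\le0$, $n=\dim V\ge1$ and $D=D_\lambda(K_E)$. Conditionally on the training history, the following holds with probability at least
\[
1-C\exp\big(-c(\sqrt n-\sqrt D)^2\big),
\]
where $c$ and $C$ are absolute constants.
\begin{enumerate}
\item \textbf{Above the critical dimension:} If $n>D$, some unit $v\in V$ has $v^\top\He v<\alpha^2\lambda$. In particular, collapse is unstable.
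\item \textbf{Below the critical dimension:} If $n<D$, every unit $v\in V$ has $v^\top\He v\ge\alpha^2\lambda$. In particular, $\He$ has at most $s$ eigenvalues below $\alpha^2\lambda$.
\end{enumerate}
\end{theorem}

The case $\lambda=0$ decides the sign of the smallest eigenvalue on $V$, and $\lambda<0$ determines its size. Linear heads, and ReLU heads away from their kinks, have $N=0$. For a convex loss they have $D=\infty$, which recovers the first part of Chaudhry's theorem.

The order of the window cannot be improved in general. Take $K=\diag(-1,\frac{\mu}{m-1}I_{m-1})$ with $\mu>1$, and let $m\to\infty$. Then $D\to(\sqrt\mu-1)^2$, and the probability of a negative eigenvalue tends to $\P(\chi^2_n>\mu)$.

The theorem also applies to the network parameters, to losses that couple a batch, and to collapse onto a subspace.

\begin{corollary}[Parameter Space and Dimensional Collapse]\label{cor:param}
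Suppose the backbone ends in an affine layer $z_i=U\psi_i+z_0$, where $i$ indexes a batch. Let the objective $\mathcal J$ be a $C^2$ function of the preactivations $u_i=Wz_i+u_0$. Let $\zeta_i$ be a scalar affine function of $\psi_i$, and let $K^\zeta$ be the Hessian at $y=0$ of $y\mapsto\mathcal J((u_i+\zeta_iy)_i)$. Assume that Assumption~\ref{ass:train} holds and that $K^\zeta$ is $\F$-measurable.

Then Theorem~\ref{thm:main} holds with $K^\zeta$ and $W^\top K^\zeta W$ in place of $K$ and $\He$. Every negative direction of $W^\top K^\zeta W$ gives a negative direction of the parameter Hessian.
\end{corollary}

At complete collapse, let $\mathcal J$ be the batch mean of $\mathcal L(h(z_i))$, and let $\zeta$ have mean $0$ and variance $1$. Then $K^\zeta=K$. The resulting parameter direction has zero slope and negative curvature, and it increases the variance of the representation.

\subsection{Mean Curvature versus Negative Curvature}

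Discarding the directions on which the pullback metric acts gives a simple sufficient condition.

\begin{corollary}[Curvature Criterion]\label{cor:curvature}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:train}, let $E'\subseteq E\cap\ker G$ be an $\F$-measurable subspace of codimension at most $j<d-s$ in $E$. Suppose $N_{E'}$ has a negative eigenvalue. Then
\[
\P(\He\succeq0\mid\F)\le C\exp\Big(-c\big(\sqrt{d-s-j}-\mu\big)_+^2\Big),
\qquad \mu=\frac{(\tr N_{E'})_+}{2\|(N_{E'})_-\|_F}.
\]
\end{corollary}

The choice $E'=E\cap\ker G$ allows $j=r$. Thus the obstruction to the kernel argument is a positive trace that is large compared with the negative part.

\section{Multilayer Perceptrons: Explicit Thresholds}

We now consider the random MLPs of Assumption~\ref{ass:mlp} at a fixed collapsed state. As in \citet{chaudhry}, we assume $\rho\ne0$. Here $r\le k$ is a deterministic upper bound on the rank of $\Lambda$.

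Call a loss \emph{oblivious} if $(\rho,\Lambda)$ is independent of the head's weights. Call it \emph{normalized} if it depends on the weights only through the present and past head outputs, and $\langle\rho,h\rangle=0$. This orthogonality holds for every function of $h/|h|$, including the cosine loss and InfoNCE with cosine similarity.

\subsection{Finite Width: Normalized Losses}

\begin{theorem}[Exponential Rate]\label{thm:finite}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:mlp}, let $h=A\sigma(u)$ have two layers. Suppose $\sigma''$ is bounded, $\sigma''(u_1)\ne0$ almost surely, and $r\le m/4$. For an oblivious or normalized loss,
\[
\P(\He\succeq0)\le C\exp\big(-c\min\{d-r,\ m\}\big),
\]
where $c,C$ depend only on $\sigma$ and the law of $u_1$. For a normalized loss, the same bound holds after any number of SGD steps on $A$, with momentum and weight decay allowed as in Appendix~\ref{app:validity}.
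\end{theorem}

The proof finds a negative direction on which the pullback metric vanishes, so the instability comes from the curvature of the head. By a union bound, it persists simultaneously over exponentially many training steps.

\subsection{Large Width: Any Depth and Any Loss}

Let $\eta=(\tr\nabla^2g_i)_{i\le k}$, so that $\tr N=\langle\rho,\eta\rangle$. Three constants describe a wide head with $L$ layers. Start from $(Y_1,X_1)=(u_1,0)$, $a_1=1$ and $b_1=0$, and set
\[
a_{l+1}=a_l\,\E\sigma'(Y_l)^2,\qquad
b_{l+1}=a_l^2\,\E\sigma''(Y_l)^2+b_l\,\E\sigma'(Y_l)^2 .
\]
Let $(Y_{l+1},X_{l+1})$ be centered Gaussian, with covariance equal to the second-moment matrix of
\[
\big(\sigma(Y_l),\ a_l\sigma''(Y_l)+\sigma'(Y_l)X_l\big).
\]
Put $a=a_L$, $b=b_L$ and $\nu=\E X_L^2/b$. We assume $a,b>0$, which holds for Swish, GELU and tanh when $u_1$ has positive variance. For $L=2$ we have $\nu=1$, whatever the activation.

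\begin{theorem}[Critical Dimension of Wide Heads]\label{thm:wide}
Under Assumption~\ref{ass:mlp}, fix $k$ and $L$, and define
\[
D_\infty(\rho,\Lambda)=\max_{t\ge0}\Big[\tr\varphi(ta\Lambda)+t\langle\rho,\eta\rangle-t^2b|\rho|^2\Big].
\]
As $m\to\infty$, the vector $\eta$ converges in law to $\mathcal N(0,\nu bI_k)$, and
\[
\sup_{\rho\ne0,\ \Lambda\succeq0}\big|D(K)-D_\infty(\rho,\Lambda)\big|\to0\quad\text{in probability}.
\]
\end{theorem}

Because the convergence is uniform, the loss may depend in any way on $u$ and on the weights of $g$.

\begin{corollary}[Sharp Dimension Conditions]\label{cor:thresholds}
Fix $\epsilon\in(0,1)$, $d$ and $k$. The following hold for all sufficiently large $m$, with $c,C$ independent of $d$, $k$, $r$ and $m$.
\begin{enumerate}
\item \textbf{General losses:} If $d\ge(1+\epsilon)(r+\nu k/4)$, then every such loss has $\P(\He\succeq0)\le Ce^{-cd}$.
\item \textbf{Sharpness:} If $d\le(1-\epsilon)(r+\nu k/4)$ and $z=0$, then some convex quadratic loss of rank $r$, depending on the weights of $g$ and on $u$, has $\rho\ne0$ and $\P(\He\succeq0)\ge1-Ce^{-cd}$.
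\item \textbf{Oblivious or normalized losses:} For these, $\P(\He\succeq0)\le Ce^{-c(d-r)}$.
\end{enumerate}
\end{corollary}

The extra term $\nu k/4$ is needed even for squared error with a fixed target. Squared error also illustrates the regime $r\ge d$.

\begin{corollary}[Squared Error]\label{cor:mse}
Let $\Lambda=I_k$, so that $r=k$. Let $m\to\infty$ first, and then let $k\to\infty$ with $d/k\to x$.
\begin{enumerate}
\item Let $1<x<5/4$, $z=0$ and $\mathcal L(h)=\frac12|h|^2$. Take a two-layer Swish head whose biases all equal a sufficiently small $\vartheta=\vartheta(x)>0$. Then $r<d$ and $\rho\ne0$, yet $\P(\He\succeq0)\to1$.
\item Let $0<x<1$, and let the loss be oblivious with $|\rho|^2=\varrho k$ for a fixed $\varrho>0$. Put
\[
\varrho_c=\frac{a^2}{b}\max_{\tau>0}\frac{\varphi(\tau)-x}{\tau^2}.
\]
With probability tending to $1$, collapse is unstable if $\varrho>\varrho_c$, and $\He$ is positive semidefinite on $z^\perp$ if $\varrho<\varrho_c$.
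\end{enumerate}
\end{corollary}

The head in part 1 satisfies the full-support assumption of \citet{chaudhry}. Indeed, for $m\ge d(d+1)/2$ the matrices $w_jw_j^\top$ almost surely span the symmetric matrices, and their coefficients are Gaussian. Hence full support, a nonzero residual and $r<d$ do not imply instability with high probability.

\begin{remark}[Optimality of the Rate]
For an oblivious convex loss in Theorem~\ref{thm:finite}, the matrix $N$ is diagonal with independent symmetric entries. So $\P(\He\succeq0)\ge2^{-m}$, and instability is not almost sure. At $z=0$ and large width, the event $\langle\rho,\eta\rangle\ge2\sqrt b\,|\rho|(\sqrt d+C)$ has probability at least $e^{-C'd}$. Theorems~\ref{thm:main} and~\ref{thm:wide} then give $\P(\He\succeq0)\ge e^{-C''d}$. For $r\le d/2$, both terms in the exponent of Theorem~\ref{thm:finite} therefore have the right order.
\end{remark}

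\section{Discussion and Conclusion}

A smooth head destabilizes collapse when the representation dimension exceeds the head's critical dimension. For wide MLPs, the pullback metric contributes at most $r$ to this dimension, and alignment of the residual with the mean curvature contributes up to $\nu k/4$. Normalizing the outputs removes the second contribution to leading order.

\textbf{Future work.} Like the theorem we improve, our results concern the Hessian at a collapsed state. They do not show that stop-gradient training converges to a useful representation. Theorem~\ref{thm:main} covers fully trained heads, but we estimate $D$ only at initialization and under training of the output layer. Its evolution under feature learning is open. So are extensions to non-Gaussian first layers, and to first layers trained by coordinatewise adaptive methods.

\appendix

\section{Discussion on Theoretical Assumptions}\label{app:assumptions}

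\subsection{List of Assumptions}

\begin{assumption}[Smoothness]\label{ass:smooth}
The map $g$ is $C^2$ near $u$, and $\mathcal L$ is $C^2$ near $g(u)$.
\end{assumption}

\begin{assumption}[Gaussian First Layer]\label{ass:train}
The matrix $W_0\in\R^{m\times d}$ has independent standard Gaussian entries. Training uses a seed independent of $W_0$, and at most $s$ products of the form $W_0x$ (right products) or $W_0^\top y$ (left products). The type and argument of each product are measurable functions of the seed and the earlier products. Let $\F$ be generated by the seed and all the products, and put
\[
V=\{\text{all right arguments }x,\ \text{all left products }W_0^\top y\}^\perp,\qquad
E=\{\text{all left arguments }y\}^\perp .
\]
The matrices $G$ and $N$ in \eqref{eq:K} are $\F$-measurable, and $W=\alpha W_0$ on $V$ for an $\F$-measurable $\alpha\ne0$.
\end{assumption}

\begin{assumption}[Random MLP]\label{ass:mlp}
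The state $z$ is fixed, and $W=\alpha W_0$ with $\alpha>0$ fixed. The entries of $u_0$ are i.i.d.\ from a fixed Gaussian law, possibly a point mass. We have $y^1=u$, $y^{l+1}=A_l\sigma(y^l)$ and $g(u)=y^L\in\R^k$, where $L\ge2$ and all hidden layers have width $m$. The matrices $A_l$ have $\mathcal N(0,1/m)$ entries, and all weights and biases are independent. The activation $\sigma$ is $C^2$, and $\sigma,\sigma',\sigma''$ are polynomially bounded.
\end{assumption}

\subsection{Validity of the Training Model}\label{app:validity}

The seed contains the data, the minibatch noise and all other initial weights. The gradient of the loss in $W$ is a sum of terms $yz^\top$, where $z$ is a current representation. Consequently SGD with momentum and weight decay keeps
\[
W=\alpha W_0+\Xi,
\]
where the rows of $\Xi$ lie in the span of the visited representations. The scalar $\alpha$ records the initial scale and the weight decay. We exclude only the case where weight decay cancels the initial matrix exactly.

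By induction, $\alpha$ and $\Xi$ are known from the history. A forward pass therefore needs only $W_0z$, and a backward pass into the backbone needs only $W_0^\top y$. The other weights may be updated by any rule based on this information, and moving averages of the head need no further products at the same $z$.

This gives the counts $s\le1$ and $s\le2T+1$ stated in Section 2. If a frozen backbone takes values in a subspace of dimension $p$, then $s\le p$. Under Assumption~\ref{ass:mlp}, we have $V=z^\perp$ and $E=\R^m$.

\section{Proofs of Results}

\subsection{Proof of Theorem~\ref{thm:main} (Sharp Instability Threshold)}

\textbf{Reduction to a Gaussian matrix.} Let $V_0$ be the orthogonal complement of the right arguments, and let $P_E,P_{V_0}$ be the orthogonal projections. We claim that the history determines $W_0-P_EW_0P_{V_0}$, and that the block $P_EW_0P_{V_0}$ is conditionally a standard Gaussian map from $V_0$ to $E$. This is true before the first product. In orthonormal bases determined by the history, each new product reveals either nothing or exactly one column or row of the block. The other entries remain independent standard Gaussians, which proves the claim by induction.

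We have $V\subseteq V_0$, and $W_0v\in E$ for $v\in V$. In $\F$-measurable orthonormal bases, therefore,
\[
(\He)_V=\alpha^2Z^\top K_EZ,
\]
where $Z$ has $n$ columns and is conditionally standard Gaussian. From now on we fix $K_E$ and call it $K$. If $K\succeq0$, the theorem is trivial. Otherwise we must compare $\lambda_{\min}(Z^\top KZ)$ with $\lambda$.

\textbf{Normalization.} Work in an eigenbasis of $K$, with eigenvalues $\kappa_j$. Call $t\ge0$ admissible if $I+tK\succ0$, and put $\Phi_K(t)=\tr\varphi(tK)-t\lambda$. Multiplying $K$ and $\lambda$ by the same positive number does not change the problem. When $D>0$, we may thus assume that the maximizer is $t=1$. Put $B=\varphi(K)$, with eigenvalues $\beta_j<1$. The equations $\Phi_K'(1)=0$ and $\Phi_K(1)=D$ become
\begin{equation}\label{eq:norm}
\lambda=\sum_j\beta_j(1-\beta_j),\qquad D=\sum_j\beta_j-\lambda=\sum_j\beta_j^2 .
\end{equation}

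Let $w$ be a standard Gaussian vector. Any nonzero form $Q=\sum_jc_j(w_j^2-1)$ satisfies
\begin{equation}\label{eq:sign}
\P(Q<0)\ge1/60,\qquad\P(Q>0)\ge1/60 .
\end{equation}
Indeed, $\E Q^4\le15(\E Q^2)^2$, so H\"older's inequality gives $\E Q_\pm=\frac12\E|Q|\ge(\E Q^2/60)^{1/2}$. Now apply Cauchy--Schwarz.

Let $S=\{x:x^\top Kx\le\lambda\}$ and $\delta=\operatorname{dist}(w,S)$. For admissible $t$, define the concave function
\[
q(t)=w^\top\varphi(tK)w-t\lambda=\min_x\big[|x-w|^2+t(x^\top Kx-\lambda)\big].
\]
The minimizer is $x_t=(I+tK)^{-1}w$, and $q'(t)=x_t^\top Kx_t-\lambda$.

\begin{lemma}[Distance to the Quadric]\label{lem:dist}
Almost surely, $\delta^2=\max_tq(t)$. Moreover $\E\delta\ge\sqrt D-1$, and if $D\ge1$ then $\E(\delta-\sqrt D)^2\le C$.
\end{lemma}

\begin{proof}
Restricting the minimum to $x\in S$ gives $q(t)\le\delta^2$. Almost surely $q$ tends to $-\infty$ at the right endpoint, so it has a maximizer. If that maximizer $t$ is positive, then $q'(t)=0$, so $x_t\in S$ and $q(t)=|x_t-w|^2\ge\delta^2$. If it is zero, then $q'(0)\le0$, so $w\in S$ and $\delta=0$. This proves the first claim.

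Since $\E q(t)=\Phi_K(t)$, we have $\E\delta^2\ge D$. The function $\delta$ is $1$-Lipschitz, so $\operatorname{Var}\delta\le1$ by the Gaussian Poincar\'e inequality. Hence $\E\delta\ge\sqrt D-1$.

For the last claim it suffices to show that $\delta^2\le D+C\sqrt D$ with probability at least $1/120$. Chebyshev's inequality then gives $\E\delta\le\sqrt D+C$, and the variance bound finishes the proof. Use \eqref{eq:norm} and put $\beta_*=-\min_j\beta_j>0$. We have
\[
q(1)=D+\sum_j\beta_j(w_j^2-1),\qquad q'(1)=\sum_j\beta_j(1-\beta_j)(w_j^2-1).
\]

\emph{Case 1: $\beta_*\le1$.} By \eqref{eq:sign}, $q'(1)<0$ with probability at least $1/60$. On this event $x_1\in S$, so $\delta^2\le|Bw|^2$. The variable $|Bw|^2$ has mean $D$ and variance $2\sum_j\beta_j^4\le2D$.

\emph{Case 2: $\beta_*>1$.} By \eqref{eq:sign}, $q'(1)>0$ with probability at least $1/60$. Admissible $t$ satisfy $t-1<1/\beta_*$. On this event, concavity therefore gives $\delta^2\le q(1)+q'(1)/\beta_*$. The right side has mean $D$ and variance at most $18D$, since $0<(1-\beta_j)/\beta_*\le2$.

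In both cases Chebyshev's inequality bounds the right side by $D+C\sqrt D$ outside an event of probability $1/120$.
\end{proof}

The next lemma is the main step. It shows that eliminating one column lowers the critical dimension by almost one.

\begin{lemma}[One Elimination Step]\label{lem:step}
Let $p=w^\top Kw-\lambda$. When $p>0$, put $\widetilde K=K-Kww^\top K/p$. Then $\widetilde K$ has a negative eigenvalue and $D_\lambda(\widetilde K)\le D$. If $D\ge1$, there is a function $Y=Y(w)\ge0$ such that
\[
D_\lambda(\widetilde K)\le D-Y\ \text{ on }\{p>0\},\qquad
\E Y\ge1-\frac{C_1}{\sqrt D},\qquad\E Y^2\le3,
\]
where $C_1\ge1$ is an absolute constant.
\end{lemma}

\begin{proof}
Since $\widetilde K\preceq K$, it has a negative eigenvalue, and any $t$ admissible for $\widetilde K$ is admissible for $K$. Fix such a $t>0$. The matrix determinant lemma gives
\[
0<\frac{\det(I+t\widetilde K)}{\det(I+tK)}=1-\frac tp\,w^\top K(I+tK)^{-1}Kw=\frac{q(t)}{tp}.
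\]
Thus $q(t)>0$. Since $\varphi(tK)=I-(I+tK)^{-1}$, the Sherman--Morrison formula gives
\[
\Phi_{\widetilde K}(t)=\Phi_K(t)-\frac{|\varphi(tK)w|^2}{q(t)} .
\]
In particular, $D_\lambda(\widetilde K)\le D$.

Now let $D\ge1$, use \eqref{eq:norm}, and put $\Delta=\max(\delta,\sqrt D)$. Since $q(t)\le\Delta^2$,
\[
\Phi_{\widetilde K}(t)\le\Phi_K(t)-|\varphi(tK)w|^2/\Delta^2,
\]
and this also holds at $t=0$. With $y_j=(1-t)/(1+t\kappa_j)$, direct substitution gives
\[
\varphi(t\kappa_j)=\beta_j(1-y_j),\qquad D-\Phi_K(t)=(1-t)\sum_j\beta_j^2y_j .
\]
If $t\ge1$, then $y_j\le0$, so $\Phi_{\widetilde K}(t)\le D-|Bw|^2/\Delta^2$. If $t<1$, then
\[
0<y_j\le(1-t)\max(1,1-\beta_j)\le2\sqrt D\,(1-t).
\]
Using $(1-y_j)^2\ge1-2y_j$ and $\Delta^2\ge D$, and then maximizing over each $y_j$, we obtain
\[
\Phi_{\widetilde K}(t)\le D-\frac{|Bw|^2}{\Delta^2}+\sum_j\beta_j^2\Big(\frac{2y_jw_j^2}{D}-\frac{y_j^2}{2\sqrt D}\Big)
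\le D-\frac{|Bw|^2}{\Delta^2}+\frac2{D^{3/2}}\sum_j\beta_j^2w_j^4 .
\]
We may therefore take
\[
Y=\Big(\frac{|Bw|^2}{\Delta^2}-\frac2{D^{3/2}}\sum_j\beta_j^2w_j^4\Big)_+ .
\]

Let $R=|Bw|^2/D$. Then $Y\le R$, $\E R=1$ and $\E R^2\le3$. Also $D/\Delta^2\ge1-2(\delta-\sqrt D)_+/\sqrt D$. Cauchy--Schwarz and Lemma~\ref{lem:dist} give
\[
\E Y\ge1-\frac2{\sqrt D}\,\E\big[R(\delta-\sqrt D)_+\big]-\frac6{\sqrt D}\ge1-\frac{C_1}{\sqrt D}.\qedhere
\]
\end{proof}

\begin{lemma}[Bounded Critical Dimension]\label{lem:end}
If $D\le D_\flat:=4C_1^2$, then $\P(Z^\top KZ\succeq\lambda I)\le Ce^{-cn}$.
\end{lemma}

\begin{proof}
If $D=0$, then $\Phi_K'(0)=\tr K-\lambda\le0$. By \eqref{eq:sign}, each of the $n$ independent diagonal entries of $Z^\top KZ$ is below $\lambda$ with probability at least $1/60$.

If $D>0$, use \eqref{eq:norm} and let $\mathcal I=\{j:\kappa_j\le1\}$. Every other index has $\beta_j>1/2$, so there are at most $4D$ of them. Restrict $Z$ to the common kernel of those other rows, in an orthonormal basis depending only on them. We obtain at least $n-4D_\flat$ diagonal entries, which are independent copies of $\sum_{j\in\mathcal I}\kappa_jw_j^2$. It remains to bound below the probability of
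\[
\mathcal A=\Big\{\sum_{j\in\mathcal I}\kappa_jw_j^2<\lambda\Big\}.
\]

Let $\mathbb Q$ make the coordinates $w_j$, $j\in\mathcal I$, independent with laws $\mathcal N(0,(1-\beta_j)^2)$. Under $\mathbb Q$ the sum has mean $\sum_{j\in\mathcal I}\beta_j(1-\beta_j)\le\lambda$. Hence $\mathbb Q(\mathcal A)\ge1/60$ by \eqref{eq:sign}.

The relative entropy is $\mathrm{KL}(\mathbb Q\|\P)=\sum_{j\in\mathcal I}f(1-\beta_j)$, where $f(x)=(x^2-1)/2-\log x$. We have $f(1)=f'(1)=0$, and $f''\le5$ on $[1/2,\infty)$. So $\mathrm{KL}(\mathbb Q\|\P)\le3D$. The data processing inequality gives
\[
\mathbb Q(\mathcal A)\log\frac1{\P(\mathcal A)}\le\mathrm{KL}(\mathbb Q\|\P)+\log2 .
\]
Thus $\P(\mathcal A)\ge\exp(-60(3D_\flat+1))$, an absolute constant.
\end{proof}

\begin{proof}[Proof of part 1]
Put $\omega=\sqrt n-\sqrt D$. By increasing $C$, we may assume $\omega\ge16C_1$. Let $w^1,\dots,w^n$ be the columns of $Z$. Starting from $K_0=K$, define
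\[
p_i=(w^i)^\top K_{i-1}w^i-\lambda,\qquad K_i=K_{i-1}-K_{i-1}w^i(w^i)^\top K_{i-1}/p_i,
\]
and stop at the first nonpositive $p_i$. The $p_i$ are the pivots of Gaussian elimination on $Z^\top KZ-\lambda I$. After $i$ steps, the Schur complement is $Z_{>i}^\top K_iZ_{>i}-\lambda I$, where $Z_{>i}$ consists of the unused columns. Each pivot is almost surely nonzero, since $K_{i-1}\ne0$. So if $Z^\top KZ\succeq\lambda I$, then almost surely all pivots are positive and all Schur complements are positive semidefinite.

Write $D^{(i)}=D_\lambda(K_i)$, a nonincreasing sequence, and let $\Psi(x)=x+4C_1\sqrt x$. If the first $i-1$ pivots are positive and $D^{(i-1)}>D_\flat$, put $\xi_i=\Psi'(D^{(i-1)})Y_i$, where $Y_i$ is given by Lemma~\ref{lem:step} for $K_{i-1}$ and $w^i$. Otherwise put $\xi_i=1$. Conditionally on the first $i-1$ columns,
\[
\xi_i\ge0,\qquad\E\xi_i\ge1,\qquad\E\xi_i^2\le12 .
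\]
Here we used $(1+2x)(1-x)\ge1$ for $x=C_1/\sqrt{D^{(i-1)}}\le1/2$. It follows that $\E e^{-\theta\xi_i}\le e^{-\theta+6\theta^2}$ conditionally, for every $\theta\ge0$.

Let $\ell=\lceil(n+D)/2\rceil$. Since $n-D\ge\omega\sqrt n\ge16C_1\sqrt D$, we have $\ell-\Psi(D)\ge\omega\sqrt n/4$. Suppose the first $\ell$ pivots are positive and $D^{(\ell)}>D_\flat$. Concavity of $\Psi$ gives $\xi_i\le\Psi(D^{(i-1)})-\Psi(D^{(i)})$ for $i\le\ell$, and so $\sum_{i\le\ell}\xi_i\le\Psi(D)$. By the Chernoff bound, this has probability at most
\[
\exp\Big(-\frac{(\ell-\Psi(D))^2}{24\ell}\Big)\le e^{-\omega^2/384}.
\]

If the first $\ell$ pivots are positive and $D^{(\ell)}\le D_\flat$, apply Lemma~\ref{lem:end} to $K_\ell$ and the remaining $n-\ell\ge\omega^2/2-1$ columns. These columns are independent of $K_\ell$. Adding the two bounds gives $\P(Z^\top KZ\succeq\lambda I)\le Ce^{-c\omega^2}$.
\end{proof}

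\begin{proof}[Proof of part 2]
We use the following inequality of \citet{gordon}. Let $(X_{ij})$ and $(Y_{ij})$ be finite centered Gaussian families with $\E X_{ij}X_{i'j'}\le\E Y_{ij}Y_{i'j'}$ for all indices, and with equality when $i=i'$. Then, for all real $c_{ij}$,
\[
\P\Big(\bigcap_i\bigcup_j\{X_{ij}\ge c_{ij}\}\Big)\le\P\Big(\bigcap_i\bigcup_j\{Y_{ij}\ge c_{ij}\}\Big).
\]

Let $i=(v,x)$, with $v\in\R^n$ a unit vector and $x\in S$, and let $j=y$ be a unit vector. With independent standard Gaussians $w'\in\R^n$ and $\gamma\in\R$, set
\[
X_{ij}=y^\top w+v^\top w',\qquad Y_{ij}=y^\top Zv+\gamma,\qquad c_{ij}=y^\top x .
\]
The covariances differ by $(1-y^\top y')(1-v^\top v')$, so the hypotheses hold. Passing to countable dense index sets, first in $j$ and then in $i$, gives
\[
\P(\delta>|w'|)\le\P\Big(\inf_{v,x}|Zv-x|+\gamma\ge0\Big).
\]
The infimum is zero when $\lambda_{\min}(Z^\top KZ)\le\lambda$. Since $\gamma$ is independent of $Z$,
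\[
\P\big(\lambda_{\min}(Z^\top KZ)\le\lambda\big)\le2\,\P(\delta\le|w'|).
\]
The function $\delta-|w'|$ is $\sqrt2$-Lipschitz. By Lemma~\ref{lem:dist}, its mean is at least $\sqrt D-1-\sqrt n$. Gaussian concentration bounds the right side by $2\exp(-(\sqrt D-\sqrt n-1)_+^2/4)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:param} (Parameter Space and Dimensional Collapse)}

\begin{proof}
The proof of Theorem~\ref{thm:main} uses only that $K$ is symmetric and $\F$-measurable, so it applies to $K^\zeta$. Write $\zeta_i=e^\top\psi_i+e_0$. Along the straight parameter line $(U+\epsilon ve^\top,\ z_0+\epsilon e_0v)$, the preactivations are exactly $u_i+\epsilon\zeta_iWv$. The second derivative of the objective at $\epsilon=0$ is therefore $v^\top W^\top K^\zeta Wv$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:curvature} (Curvature Criterion)}

\begin{proof}
Append to the history at most $j$ left products, whose arguments span the orthogonal complement of $E'$ in $E$. This replaces $E$ by $E'$ and leaves $\dim V\ge d-s-j$. Moreover $K_{E'}=N_{E'}$. We have $\varphi(x)\le x$ for $x\ge0$, and $\varphi(x)\le x-x^2$ for $-1<x<0$. Hence
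\[
D(N_{E'})\le\max_{t\ge0}\big[t\tr N_{E'}-t^2\|(N_{E'})_-\|_F^2\big]=\mu^2 .
\]
Apply Theorem~\ref{thm:main} and average over the added products.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite} (Exponential Rate)}

\begin{proof}
\textbf{A Gaussian residual.} For a normalized loss, let $P$ project onto $\sigma(u)^\perp$. Let $A^0$ be the initial output matrix. Every gradient in $A$ has rows parallel to $\sigma(u)$. So $AP$ remains a nonzero multiple of $A^0P$, while the outputs, the losses and $A(I-P)$ are determined by $u$, $A^0(I-P)$ and independent randomness. Condition on these variables. The matrix $A^0P$ keeps its Gaussian law, and $\langle\rho,h\rangle=0$ gives $A^\top\rho=PA^\top\rho$. For an oblivious loss, take $P=I$ and condition on $u$, $\rho$ and $\Lambda$.

In both cases, $A^\top\rho$ is a positive multiple of $P\xi$, where $\xi\in\R^m$ is standard Gaussian. We may take $\xi$ independent of the conditioning variables and of the restriction of $A^\top$ to $\rho^\perp$. The ratio $\mu$ in Corollary~\ref{cor:curvature} is unchanged by positive scaling, so we may write
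\[
N=\diag\big(\sigma''(u_j)(P\xi)_j\big).
\]
Let $\mathcal R=(\operatorname{range}\Lambda+\R\rho)\cap\rho^\perp$, and put
\[
E_0=(J_g^\top\mathcal R)^\perp,\qquad E'=E_0\cap(J_g^\top\rho)^\perp .
\]
Then $E'\subseteq\ker G$ has codimension at most $r+1$, and $(u,E_0)$ is independent of $\xi$.

\textbf{The trace.} Let $M=\sup|\sigma''|$. Given $u$ and $E_0$, the variable
\[
\tr N_{E_0}=\sum_j(P_{E_0})_{jj}\,\sigma''(u_j)(P\xi)_j
\]
is centered Gaussian with variance at most $M^2m$. Also $|\tr N_{E'}-\tr N_{E_0}|\le\|N\|\le M|\xi|$, which is at most $2M\sqrt m$ with probability at least $1-e^{-cm}$.

\textbf{The negative part.} Choose $\epsilon>0$ with $\P(\sigma''(u_1)\xi_1<-\epsilon)\ge0.45$. With probability at least $1-Ce^{-cm}$, at least $0.4m$ of the i.i.d.\ variables $\sigma''(u_j)\xi_j$ are below $-\epsilon$. With the same probability $M|\xi-P\xi|\le\epsilon\sqrt m/10$, because $I-P$ has rank at most one.

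On these events, replacing $\xi$ by $P\xi$ moves at most $m/25$ entries by more than $\epsilon/2$. So $N$ has at least $0.36m$ eigenvalues below $-\epsilon/2$. We may assume $m\ge100$. By interlacing, $N_{E'}$ has at least $0.36m-r-1\ge m/10$ such eigenvalues. Thus $\|(N_{E'})_-\|_F\ge c\sqrt m$.

Together these bounds give $\P(\mu>C(1+x))\le e^{-x^2/2}+Ce^{-cm}$ for $x\ge0$. We may assume that $d-r$ exceeds a large constant. Take $x$ to be a small multiple of $\sqrt{d-r}$, and apply Corollary~\ref{cor:curvature} with $s=1$ and $j=r+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:wide} (Critical Dimension of Wide Heads)}

\begin{proof}
\textbf{Propagation of derivatives.} For a neuron $y_i$ of layer $l$, write $p_i=\nabla_uy_i$ and $T_i=\nabla^2_uy_i$. We prove the following by induction on $l$, as $m\to\infty$.
\begin{enumerate}
\item[(i)] Every moment of $|y_i|$, $|\tr T_i|$, $|p_i|$ and $\|T_i\|_F$ is bounded uniformly in $m$.
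\item[(ii)] Any fixed number of the pairs $(y_i,\tr T_i)$ converge in law to independent copies of $(Y_l,X_l)$.
\item[(iii)] In probability, $\langle p_i,p_j\rangle\to a_l1_{i=j}$, $\tr(T_iT_j)\to b_l1_{i=j}$ and $\|T_i\|\to0$.
\end{enumerate}
All scalar quantities below have laws invariant under permutations of the neurons. For $l=1$ the claims are immediate, since the $p_i$ are the coordinate vectors and $T_i=0$.

Assume them for layer $l$, and put
\[
S_j=\nabla_u^2\sigma(y_j)=\sigma''(y_j)p_jp_j^\top+\sigma'(y_j)T_j .
\]
Conditionally on the layers up to $l$, the quadruples $(y,\tr T,p,T)$ of the next layer are independent copies of
\[
m^{-1/2}\sum_j\xi_j\big(\sigma(y_j),\ \tr S_j,\ \sigma'(y_j)p_j,\ S_j\big),
\]
where the $\xi_j$ are independent standard Gaussians. Equivalence of Gaussian moments and Jensen's inequality give (i).

By the induction hypothesis, the scalar statistics of two distinct neurons are asymptotically independent, and their powers are uniformly integrable. So their averages over $j$ converge in $L^2$ to the limiting means. Note that
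\[
\tr S_j=a_l\sigma''(y_j)+\sigma'(y_j)\tr T_j+o_P(1),\qquad
\|S_j\|_F^2=a_l^2\sigma''(y_j)^2+b_l\sigma'(y_j)^2+o_P(1).
\]
Hence the conditional covariance of $(y,\tr T)$ converges to that of $(Y_{l+1},X_{l+1})$, which gives (ii). Likewise, the conditional covariance operators $\Gamma_p$ and $\Gamma_T$ of $p$ and $T$ have traces tending to $a_{l+1}$ and $b_{l+1}$.

For $j\ne j'$, expand $\tr(S_jS_{j'})$ and bound $\|S_jS_{j'}\|_F$ term by term. Each term is controlled by a factor $|\langle p_j,p_{j'}\rangle|$, $|\tr(T_jT_{j'})|$, $\|T_j\|$ or $\|T_{j'}\|$, times quantities with bounded moments. Both expressions therefore tend to zero in $L^2$. In the sums below, the terms with $j=j'$ contribute $O(1/m)$. Thus
\[
\E\tr\Gamma_T^2=m^{-2}\sum_{j,j'}\E\big(\tr S_jS_{j'}\big)^2\to0,
\]
and in the same way $\E\tr\Gamma_p^2\to0$. Independent centered Gaussian vectors $x,x'$ with covariance $\Gamma$ satisfy $\operatorname{Var}|x|^2=2\tr\Gamma^2$ and $\E\langle x,x'\rangle^2=\tr\Gamma^2$. This gives the first two limits in (iii). Wick's formula gives the third:
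\[
\E\|T\|^4\le\E\tr T^4\le3m^{-2}\sum_{j,j'}\E\|S_jS_{j'}\|_F^2\to0 .
\]

\textbf{The critical dimension.} At the output layer, (ii) is the claim about $\eta$. Both $D(K)$ and $D_\infty$ are unchanged by joint positive scaling of $\rho$ and $\Lambda$, so take $|\rho|=1$. Since $k$ is fixed, (iii) gives the following limits in probability, uniformly in $\rho$:
\begin{equation}\label{eq:limits}
J_gJ_g^\top\to aI_k,\qquad\|N\|_F^2\to b,\qquad\|N\|\to0 .
\end{equation}

Let $t_0>0$ solve $k+t_0|\eta|-bt_0^2=-1$. This variable is tight. With probability tending to one, every $t\le t_0$ is thus admissible for $N$, and hence for $K\succeq N$. Moreover $R=(I+tN)^{-1}$ tends to $I$ in operator norm, uniformly in $t\le t_0$ and $\rho$. Therefore
\begin{equation}\label{eq:N}
\tr\varphi(tN)=t\tr N-t^2\tr(N^2R)=t\langle\rho,\eta\rangle-bt^2+o_P(1).
\end{equation}
With $F=J_g^\top\Lambda^{1/2}$, the Woodbury identity gives
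\[
\tr\varphi(tK)-\tr\varphi(tN)=\tr\big[(I+tF^\top RF)^{-1}\,tF^\top R^2F\big].
\]
By \eqref{eq:limits}, both $F^\top RF$ and $F^\top R^2F$ lie between $(1-\epsilon)a\Lambda$ and $(1+\epsilon)a\Lambda$, where $\epsilon=o_P(1)$ does not depend on $t$, $\rho$ or $\Lambda$. The last trace is therefore within a factor $(1+\epsilon)/(1-\epsilon)$ of $\tr\varphi(ta\Lambda)$, which is at most $k$.

The objectives defining $D(K)$ and $D_\infty$ thus differ by $o_P(1)$, uniformly in $t\le t_0$, $\rho$ and $\Lambda$. The second is at most $-1$ at $t_0$. With probability tending to one, the first is then also negative at $t_0$, so $K$ has a negative eigenvalue. Both objectives are concave and vanish at zero, so both attain their maxima in $[0,t_0]$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:thresholds} (Sharp Dimension Conditions)}

\begin{proof}
\textbf{Parts 1 and 2.} Replacing $\Lambda$ by its positive part can only increase $\He$, so assume $\Lambda\succeq0$. Since $\tr\varphi(ta\Lambda)\le r$,
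\[
D_\infty(\rho,\Lambda)\le r+\frac{|\eta|^2}{4b}.
\]
This bound is approached by taking a unit $\rho$ with $\langle\rho,\eta\rangle=|\eta|$, and $\Lambda$ a large multiple of a rank-$r$ projection. Any such pair is the gradient and Hessian of a convex quadratic at $h(z)$.

The square root of the bound converges in law to $(r+\nu|\xi|^2/4)^{1/2}$, where $\xi\in\R^k$ is standard Gaussian. This is a $\sqrt\nu/2$-Lipschitz function of $\xi$ with second moment $r+\nu k/4$. It therefore has Gaussian tails around $(r+\nu k/4)^{1/2}$. Under either hypothesis, that value differs from $\sqrt d$ by at least $c\sqrt d$. Apply Theorems~\ref{thm:wide} and~\ref{thm:main}, with $n\ge d-1$ in part 1 and $V=\R^d$ in part 2.

\textbf{Part 3.} Take $|\rho|=1$ and $E'=\ker G$, and append at most $r$ left products as in the proof of Corollary~\ref{cor:curvature}. Restricting $N$ to $E'$ changes its trace by at most $r\|N\|$, and its squared Frobenius norm by at most $2r\|N\|^2$. So \eqref{eq:N} also holds for $N_{E'}$, and the same concavity argument gives
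\[
D(K_{E'})=D(N_{E'})=\frac{\langle\rho,\eta\rangle_+^2}{4b}+o_P(1).
\]
Write $h=Ax$ and $\eta=A\tau$, where $A$ is the output matrix and $x,\tau$ are determined by the hidden layers. The proof of Theorem~\ref{thm:wide} gives $|\tau|^2/m\to\nu b$.

For a normalized loss, $\langle\rho,\eta\rangle=\rho^\top AP\tau$, where $P$ projects onto $x^\perp$. Given the hidden layers, $h$ and the loss, this is centered Gaussian with variance at most $|\tau|^2/m$. For an oblivious loss the same holds with $P=I$, without conditioning on $h$. Thus for large $m$ we have $D(K_{E'})\le(d-r)/4$, except with probability $Ce^{-c(d-r)}$. Apply Theorem~\ref{thm:main} with $n\ge d-r-1$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:mse} (Squared Error)}

\begin{proof}
\textbf{Part 1.} Here $\rho=h=\sigma(\vartheta)A\mathbf 1$ and $\eta=\sigma''(\vartheta)A\mathbf 1$, while $a=\sigma'(\vartheta)^2$ and $b=\sigma''(\vartheta)^2$. Put $Q=|A\mathbf 1|^2\sim\chi^2_k$ and $\gamma=\sigma(\vartheta)\sigma''(\vartheta)/a$. For Swish, $\sigma(y)=y/(1+e^{-y})$, we have $\sigma(0)=0$ and $\sigma'(0)=\sigma''(0)=1/2$. So $\gamma$ is positive and tends to zero as $\vartheta\downarrow0$. Substituting $\tau=ta$ and then choosing $\tau=1/(2\gamma)$ gives
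\[
D_\infty=\max_{\tau\ge0}\big[k\varphi(\tau)+Q(\gamma\tau-\gamma^2\tau^2)\big]\ge\frac{k}{1+2\gamma}+\frac Q4 .
\]
Choose $\vartheta$ so that $1/(1+2\gamma)+1/4>x$. Since $Q/k\to1$, the claim follows from Theorems~\ref{thm:wide} and~\ref{thm:main} with $V=\R^d$.

\textbf{Part 2.} By independence, $\langle\rho,\eta\rangle/k\to0$ in probability. Hence
\[
\frac{D_\infty}{k}\to\max_{\tau\ge0}\Big[\varphi(\tau)-\frac{b\varrho}{a^2}\tau^2\Big].
\]
The limit is strictly decreasing in $\varrho$, and it equals $x$ at $\varrho=\varrho_c$. Apply Theorems~\ref{thm:wide} and~\ref{thm:main} with $V=z^\perp$.
\end{proof}

\end{document}
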